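\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\RR}{\mathfrak{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf An Entropy-Based Lower Bound for\\ Hierarchical Learning Without Replay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hierarchical model can be trained from easy to hard: one level is fitted to the examples of one scale, the level is frozen, and the examples are discarded. Asadi's multiscale entropic training is a mechanism of this kind. This paper determines how far its risk bound can be improved by any such mechanism. Consider $d$ levels with $d^2$ parameter values each, and $n\geq d^2$ examples from a power-law distribution. In units of the total amplitude of the levels, and up to logarithmic factors, the optimal risk is $d^{3/2}/n$. In particular, the known rate $\sqrt{d/n}$ is sharp at $n=d^2$. If old examples may be replayed, the optimal risk is $d/n$. The factor $\sqrt d$ is lost even though the frozen parameters have enough bits to describe the target. The exponent $3/2$ persists when the mechanism also has an append-only archive of almost $d$ examples, or a rewritable memory of $d^{o(1)}$ bits. The proof is an entropy balance for a random walk whose steps have many scales of sparsity.
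\end{abstract}

\section{Introduction}
\subsection{Background}
Data often come at many scales, and it is natural to learn the small scales before the large ones. Asadi \cite{asadi} turned this idea into a learning model. The instance domain is cut into $d$ shells, the model is a composition of $d$ near-identity levels, and the prediction for an instance in the $k$th shell is read from the $k$th level. In \emph{multiscale entropic training}, the parameter $W_k$ of level $k$ is drawn from a Gibbs measure that depends only on $W_1,\dots,W_{k-1}$ and on the examples in the $k$th shell. We call any mechanism with this dependence structure \emph{scale-local}. Such a mechanism can be stopped after any stage, and another user can continue it without access to the earlier data.

Suppose that each level has at most $N$ parameter values and moves its input by at most $\rho$. Keep the ratio of the largest to the smallest instance magnitude fixed, as in \cite[Example 2]{asadi}.\footnote{Statement numbers refer to the arXiv version of \cite{asadi} dated January 24, 2023.} In units of $d\rho$, the bound of \cite[Corollary 2]{asadi} on the chained risk from $n$ examples has order
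\begin{equation}\label{eq:known}
\sqrt{\frac{d\log N}{n}}.
\end{equation}
Under a sufficiently steep power law, \eqref{eq:known} times a conversion factor bounds the statistical risk. As noted in \cite[Section 1.3]{asadi26}, this analysis compares upper bounds only, and we know of no published lower bound for the model.

The labels are noiseless, so a decay like $1/n$ is to be expected. The harder question is whether discarding the data has a cost. Counting bits does not settle it, since the frozen parameters are exactly large enough to name the target. Moreover, a mechanism need not use them for prediction. It may sacrifice some levels and use their parameters to send messages to later stages.

\subsection{Overview of This Paper}
We prove the following for $N=d^2$ and $n\geq d^2$. Risks are worst-case and are measured in units of $d\rho$.
\begin{enumerate}
\item {\bf The Optimal Scale-Local Risk:} Every scale-local mechanism has risk at least $c\,d^{3/2}/(n\log^4 d)$, and one of them has risk at most $C\,d^{3/2}(\log d)/n$. The lower bound holds in dimension one, with a power-law density and diffeomorphisms as targets.
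\item {\bf Sharpness of the Known Rate:} Up to logarithmic factors, scale-local training can improve on \eqref{eq:known} by the factor $\sqrt n/d$ and by no more. At $n=d^2$, no change of temperatures, loss functions or regularizers improves the exponent.
\item {\bf The Value of Replay:} An archive of $2d\log_2d$ examples brings the risk down to $C\,d(\log d)/n$. If the levels are frozen in order, no amount of storage brings it below $c\,d/n$.
\item {\bf Small Storage Does Not Help:} The first lower bound survives an append-only archive of $c\,d/(\log d\log n)$ examples. So, for $n$ polynomial in $d$, the exponent falls from $3/2$ to $1$ while the archive grows by a polylogarithmic factor. With $s$ bits of rewritable memory, the risk is at least $d^{3/2-o(1)}/((s+1)^2n)$. This covers replay buffers with any eviction rule.
\end{enumerate}

The lower bounds are the main contribution. In the hard example, the labels on $K\approx d$ rare cells perform a random walk in $\mathbb{Z}^K$ as the scale increases. Each level either takes a publicly known step or skips it, and each stage observes a small random fraction of the coordinates. The sparsest steps go unnoticed. The resulting uncertainty hides somewhat denser steps, which hide denser steps still. Eventually even the steps that move every coordinate are hidden, and this forces an error of order $\sqrt K$ per coordinate.

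To make this picture rigorous for arbitrary mechanisms, we follow the entropy of the walk given the frozen parameters and an independent random subset of the coordinates. Restricting a step to this subset produces a step of the next sparsity. The entropy gains of the different sparsities therefore telescope, whatever the posterior distribution may be.

Several ingredients come from earlier work. The scale-local upper bound adapts the variance reduction behind the \textsc{Mimic-MD} algorithm for imitation learning \cite{mimic}. The exponent $3/2$ is also optimal there \cite{mimiclower}, but that lower bound concerns learners that hold all the data, for which our exponent is at most $1$. The archive mechanism is based on the halving algorithm \cite{littlestone}. The lower bounds use the Hilbertian structure of the Jensen--Shannon divergence \cite{fuglede}, random sampling of generators as in \cite{alonroichman}, a sequential coupling in the style of Marton \cite{marton}, and a variant of the streaming switching lemma \cite{jaeger,dinur}. We prove the forms that we need.

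\subsection{Further Related Work}
The model of \cite{asadi} builds on the near-identity decompositions of \cite{bartlett} and the multilevel entropic regularization of \cite{asadiabbe}. Guarantees for layerwise training on other hierarchical models appear in \cite{daniely,ren}.

Memory lower bounds for continual learning are proved in \cite{chen,xu}. They count all retained bits, including those of the model. Here the model is large enough, and what we bound is its accuracy for a given sample size.

Information constraints in sequential and distributed estimation are studied in \cite{shamir,braverman}. There the unknown parameter is fixed. In our problem it moves, and it acquires one unknown bit for each bit that the mechanism can freely write.

\subsection{Organization of This Paper}
Section \ref{sec:prelim} collects standard tools. Section \ref{sec:model} defines the model and states the main theorems, and Section \ref{sec:upper} proves the upper bounds. Section \ref{sec:tracking} contains the entropic analysis of the random walk. Section \ref{sec:examples} builds the hard examples and proves the lower bounds. Section \ref{sec:conclusions} concludes.

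\section{Preliminaries and Notation}\label{sec:prelim}
Logarithms are natural unless a base is shown. We write $[K]=\{1,\dots,K\}$ and $w_1^k=(w_1,\dots,w_k)$. The Euclidean and $\ell_1$ norms are $|\cdot|$ and $|\cdot|_1$. Entropy, mutual information and relative entropy are $H$, $I$ and $D$.

\begin{definition}[Random Subset]
An $r$-subset of $[K]$ contains each element independently with probability $r$. For $y\in\R^K$ and $A\subseteq[K]$, let $y_A$ be the restriction of $y$ to $A$, and let $y1_A$ be $y$ with the coordinates outside $A$ set to zero. Conditioning on $Y_A$ always includes conditioning on $A$.
\end{definition}

\begin{lemma}[Information Inequalities]\label{lem:info}\leavevmode
\begin{enumerate}[(a)]
\item $I(X;Y|Z)\leq \E\, D(P_{Y|X,Z}\|Q_{Y|Z})$ for every kernel $Q_{Y|Z}$.
\item $\sum(\sqrt P-\sqrt Q)^2\leq D(P\|Q)\leq\log\sum P^2/Q\leq \sum (P-Q)^2/Q$.
\item If $X,X'$ take values in $\mathcal A$ and differ with probability at most $\delta$, then $H(X|X')\leq\log2+\delta\log|\mathcal A|$. If $|\mathcal A|=2$, then also $H(X|X')\leq2\sqrt\delta$.
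\item A random list of at most $m$ items from $\mathcal A$, with expected length $a$, has entropy at most $\log(m+1)+a\log|\mathcal A|$.
\item If $X_1,\dots,X_K$ are independent and $A$ is an $r$-subset independent of $(X,Z)$, then $I(Z;X_A|A)\leq rH(Z)$.
\end{enumerate}
\end{lemma}
Parts (a)--(d) are standard; see \cite{pw}. Part (e) is a form of Shearer's inequality. It follows by averaging the bound $I(Z;X_A)\leq\sum_{i\in A}I(Z;X_i|X_1^{i-1})$, which holds for each fixed $A$. The next lemma follows from Bernstein's inequality; see \cite[Chapter 2]{blm}.

\begin{lemma}[Maximal Inequality]\label{lem:bernstein}
Consider at most $N$ functions, $N\geq2$, each bounded in absolute value by $a$ and with second moment at most $\sigma^2$. On $m$ i.i.d.\ points, the expected largest absolute deviation of their empirical means from their means is at most $C(\sigma\sqrt{\log N/m}+a\log N/m)$.
\end{lemma}

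\section{The Learning Model and Its Minimax Risk}\label{sec:model}
Fix $\gamma_0\in(0,1)$, $\alpha\in\R$ and $\Lambda>0$. The positive constants $c$, $C$ and $d_0$ depend on nothing else. Let $\beta=\gamma_0^{-1/d}$ and $\gamma_k=\beta^{k-d}$. The domain at scale $k\in[d]$ is
\[
\X_k:=\{x\in\R^p:\gamma_{k-1}\leq|x|<\gamma_k\}.
\]

\begin{definition}[Ladder Problem]
A ladder problem of depth $d$, size $N$ and amplitude $\rho>0$ consists of a dimension $p$, a probability measure $\nu$ on $\X_d$, a map $h_0:\X_d\to\R^p$, disjoint sets $\W_1,\dots,\W_d$ of size at most $N$, and maps $\F(\cdot,w):\R^p\to\R^p$ that are $(\Lambda/d)$-Lipschitz and satisfy $|\F|\leq\rho$. For $\mathsf w\in\W_1\times\dots\times\W_d$, let
\[
h_k:=h_{k-1}+\F(h_{k-1},w_k),\qquad h_{\mathsf w}(x):=\gamma_kh_k(x/\gamma_k)\quad\text{for }x\in\X_k.
\]
An instance $X\sim\mu$ is obtained by choosing $k$ with probability $\mu_k\propto\gamma_k^{1-\alpha}$ and setting $X=\gamma_kU$ for an independent $U\sim\nu$.
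\end{definition}
Note that $c/d\leq\mu_k\leq C/d$. If $p=1$ and $\nu$ has density proportional to $|u|^{-\alpha}$, then $\mu$ is the power law of \cite{asadi}.

The target is $f=h_{\hat{\mathsf w}}$ for an unknown $\hat{\mathsf w}$, whose levels we denote by $\hat h_k$. The training sequence consists of $n$ independent examples $(X_i,f(X_i))$. The statistical risk is
\begin{equation}\label{eq:risk}
L_\mu(\mathsf w):=\E|h_{\mathsf w}(X)-f(X)|=\sum_{k=1}^d\mu_k\gamma_ke_k,\qquad e_k:=\int|h_k-\hat h_k|\,\dd\nu.
\end{equation}
It never exceeds $2d\rho$.

\begin{definition}[Staged Mechanism]
A staged mechanism knows the ladder problem and has a random seed shared by all stages. At stage $k$, it chooses $W_k\in\W_k$ and updates its storage. Both actions are arbitrary measurable functions of the seed, $W_1^{k-1}$, the examples in $\X_k$, and the current storage. We consider four kinds of storage:
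\begin{enumerate}[(i)]
\item none, in which case the mechanism is \emph{scale-local};
\item an \emph{archive} of at most $b$ examples, to which current examples can be appended and from which nothing is removed;
\item a \emph{buffer} of at most $b$ examples, which also allows removals;
\item a \emph{working memory} of $s$ bits, which can be overwritten arbitrarily.
\end{enumerate}
\end{definition}
Multiscale entropic training is scale-local for every choice of temperatures. For each kind of storage, the minimax risk is
\[
\RR:=\sup_{\text{problem}}\ \inf_{\text{mechanism}}\ \max_{\hat{\mathsf w}}\ \frac{\E[L_\mu(\mathsf W)]}{d\rho},
\]
where the supremum is over ladder problems of depth $d$ and size $N$. We denote the four versions by $\RR^{\rm loc}$, $\RR_b^{\rm arc}$, $\RR_b^{\rm buf}$ and $\RR_s^{\rm mem}$. Let
\[
\Xi:=\exp\sqrt{\log d\,\log\log d}=d^{o(1)}.
\]

\begin{theorem}\label{thm:lower}
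Let $d\geq d_0$, $N\geq d^2$ and $n\geq d^2$.
\begin{enumerate}[(a)]
\item If $b\leq10^{-4}d/(\log d\log n)$, then
\[
\RR^{\rm loc}\geq\RR_b^{\rm arc}\geq\frac{c\,d^{3/2}}{n\log^4d}.
\]
\item For every $s\geq0$,
\[
\RR_s^{\rm mem}\geq\frac{c\,d^{3/2}}{n\,(s+1)^2\,\Xi^{16}}.
\]
The same bound holds for $\RR_b^{\rm buf}$ with $s=\lceil3b\log_2n\rceil$.
\item Even if all past examples are stored, the minimax risk is at least $c\,d/n$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:upper}
For all $d,n\geq1$, $N\geq2$ and $b\geq d\log_2N$,
\[
\RR^{\rm loc}\leq C\min\left\{\sqrt{\frac{d\log N}{n}},\ \frac{d^{3/2}\log N}{n}\right\},\qquad \RR_b^{\rm arc}\leq\frac{C\,d\log N}{n}.
\]
\end{theorem}
Theorem \ref{thm:upper} bounds the statistical risk for every $\alpha$, with no conversion factor. Its mechanisms use knowledge of $\nu$, and we make no claim about their running time.

\begin{remark}\rm
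Like the bound of \cite{asadi}, these results are proportional to $\rho$. Each hard problem comes in two forms. In the first, $p=1$, $\mu$ is the power law, and every target is a diffeomorphism, but $\rho$ is small in a way that depends on $n$ and $d$. In the second, $p=O(\log d)$, $\nu$ is finitely supported, and $\rho$ has the full order $1/d$.
\end{remark}

\begin{remark}\rm
We take realizability to mean that $f$ belongs to the hypothesis set. In \cite{asadi} it is also expressed as $\psi_k=\F(\cdot,\hat w_k)$, where $\mathrm{id}+\psi_k=f_{[\gamma_k]}\circ f_{[\gamma_{k-1}]}^{-1}$ and $f_{[\gamma]}(x)=f(\gamma x)/\gamma$. Our one-dimensional examples satisfy this identity on $\X_d$, the only set on which their levels are evaluated. Requiring it on the whole domain of $\psi_k$ is much more restrictive. Every $\psi_k$ is a dilation of $\psi_d$, so at most $N$ of the $N^d$ hypotheses could then be targets. Theorem \ref{thm:lower} does not address that reading.
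\end{remark}

\section{Mechanisms Attaining the Upper Bounds}\label{sec:upper}
Both mechanisms minimize an estimate of $e_k$ at stage $k$. Given $w_1^{k-1}$, define for $w\in\W_k$
\begin{align*}
\xi_w(u,y)&:=|h_{k-1}(u)+\F(h_{k-1}(u),w)-y|-|h_{k-1}(u)-y|\in[-\rho,\rho],\\
\mathcal E_k(w)&:=\int\xi_w(u,\hat h_k(u))\,\dd\nu(u).
\end{align*}

\begin{lemma}[Accumulation of Errors]\label{lem:accumulate}
Suppose that each $W_k$ minimizes a function $\tilde{\mathcal E}_k$ on $\W_k$, and let $\delta_k:=\max_w|\tilde{\mathcal E}_k(w)-\mathcal E_k(w)|$. Then $L_\mu(\mathsf W)\leq2e^\Lambda\sum_k\delta_k$.
\end{lemma}
\begin{proof}
As a function of $w_k$, the error $e_k$ differs from $\mathcal E_k(w_k)$ by a constant. By the Lipschitz property, the choice $w_k=\hat w_k$ gives error at most $(1+\Lambda/d)e_{k-1}$. Hence $e_k\leq(1+\Lambda/d)e_{k-1}+2\delta_k$. Since $e_0=0$ and $L_\mu\leq\max_ke_k$, the claim follows.
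\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $m:=\lfloor\frac n4\min_k\mu_k\rfloor$. If $m<\log N$, the claims follow from $L_\mu\leq2d\rho$. So assume $m\geq\log N$, which gives $m\geq cn/d$. By Chebyshev's inequality, a given scale receives fewer than $2m$ examples with probability at most $1/m$. In that event we take $\tilde{\mathcal E}_k=0$, which contributes at most $\rho/m$ to $\E\delta_k$. Otherwise, dividing the first $2m$ examples by $\gamma_k$ gives pairs $(u_i,y_i)$ with $y_i=\hat h_k(u_i)$. Given the number of examples at each scale, the $u_i$ are i.i.d.\ from $\nu$ and independent of the earlier stages.

\emph{The scale-local mechanism.} Among the at most $N^k$ possible maps $h_k$, choose a map $g$ that fits the first $m$ pairs. It need not extend the frozen levels. Let $\eta:=\nu(g\neq\hat h_k)$. A union bound gives $\Pr(\eta>t)\leq N^ke^{-mt}$, so $\E\eta\leq\min\{1,(d\log N+1)/m\}$. Set
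\[
\tilde{\mathcal E}_k(w):=\int\xi_w(u,g(u))\,\dd\nu(u)+\frac1m\sum_{i=m+1}^{2m}\big(\xi_w(u_i,y_i)-\xi_w(u_i,g(u_i))\big).
\]
Given $g$, this is an unbiased estimate of $\mathcal E_k(w)$. Each summand is bounded by $2\rho$ and has second moment at most $4\rho^2\eta$. Lemma \ref{lem:bernstein} and Jensen's inequality give
\[
\E\delta_k\leq C\rho\min\big\{\sqrt{\log N/m},\ \sqrt d\,\log N/m\big\},
\]
and Lemma \ref{lem:accumulate} gives the first claim.

\emph{The archive mechanism.} Process the first $m$ pairs in order. Before the $i$th pair, let $g_i(u)$ be a most frequent value of $h_k(u)$ among the vectors $\mathsf w$ that fit the archive. Archive the example if $g_i(u_i)\neq y_i$. Each archived example removes at least half of the remaining vectors and never removes $\hat{\mathsf w}$. Thus at most $d\log_2N$ examples are archived over all stages. Set
\[
\tilde{\mathcal E}_k(w):=\frac1m\sum_{i=1}^m\int\xi_w(u,g_i(u))\,\dd\nu(u).
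\]
Then $\delta_k\leq\frac{2\rho}m\sum_i\nu(g_i\neq\hat h_k)$, and $\nu(g_i\neq\hat h_k)$ is the conditional probability that the $i$th example is archived. Hence $\sum_k\E\delta_k\leq(2d\log_2N+d)\rho/m$, and Lemma \ref{lem:accumulate} applies.
\end{proof}

\section{Entropic Analysis of a Tracking Problem}\label{sec:tracking}
This section isolates the information-theoretic part of Theorem \ref{thm:lower}. Throughout, $T:=\lfloor d/2\rfloor$ and $d$ is sufficiently large.

\begin{definition}[Tracking Problem]
A \emph{dictionary} is a finite family $(v_j)_{j\in\mathcal J}$ in $\{-1,0,1\}^K$ together with a distribution on $\mathcal J$. For $t\in[T]$, draw an index $J_t$ from this distribution, a fair bit $B_t\in\{0,1\}$, and an $\epsilon$-subset $R_t$, all independently. Let
\[
Y_0:=0,\qquad Y_t:=Y_{t-1}+B_tv_{J_t}.
\]
A \emph{tracker} has an independent seed $\Omega$. In round $t$, it outputs a bit $S_t$, a finitely valued \emph{note} $O_t$, and a memory state $Z_t\in\{0,1\}^s$. These are functions of $Q_{t-1}$, $J_t$, $Z_{t-1}$, $R_t$ and $(Y_t)_{R_t}$, where $Z_0$ is constant and
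\[
Q_t:=(\Omega,J_1^t,S_1^t,O_1^t)
\]
is the \emph{record}. The tracker also specifies estimates $\tilde Y_t$ that are functions of $Q_t$. Its note entropy and its error are
\[
\mathsf h:=H(O_1^T|\Omega),\qquad\Err:=\frac1T\sum_{t=0}^{T-1}\E|Y_t-\tilde Y_t|_1.
\]
\end{definition}

\subsection{A Multiscale Dictionary}
Let $\pi$ be a finitely supported distribution on $\mathbb Z^K$. For $Y\sim\pi$ and an independent fair bit $B$, define
\[
u_\pi(v):=H(B\,|\,Y+Bv).
\]
This measures how well the uncertainty in $Y$ hides the step $v$.

\begin{lemma}[Spectral Representation]\label{lem:spectral}
There is a nonnegative measure $\sigma$ on $[0,2\pi]^K$, of total mass $\log2$, such that $u_\pi(v)=\int\cos\ip\xi v\,\dd\sigma(\xi)$ for all $v\in\mathbb Z^K$.
\end{lemma}
\begin{proof}
For $a,b\geq0$,
\[
a\log\frac{a+b}a+b\log\frac{a+b}b=\int_0^\infty(1-e^{-ta})(1-e^{-tb})\frac{\dd t}{t^2},
\]
since both sides vanish at $a=0$ and have derivative $\log(1+b/a)$ in $a$. With $\phi_t(y):=1-e^{-t\pi(y)}$, it follows that
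\[
u_\pi(v)=\frac12\int_0^\infty\sum_y\phi_t(y)\phi_t(y-v)\frac{\dd t}{t^2}.
\]
By Parseval's identity, the inner sum is the average over $\xi$ of $|\hat\phi_t(\xi)|^2\cos\ip\xi v$. Integrating in $t$ gives $\sigma$, and its mass is $u_\pi(0)=\log2$.
\end{proof}

Given a dictionary with random index $J$, and a number $q$, define
\[
u(\pi):=\E\,u_\pi(v_J),\qquad u'(\pi):=\min_{0\leq r\leq q}\E\,u_\pi(v_J1_{A_r}),
\]
where $A_r$ is an independent $r$-subset. The next proposition says that if $\pi$ is concentrated, then thinning a step makes it noticeably easier to hide. One dictionary works for all $\pi$.

\begin{proposition}[Multiscale Dictionary]\label{prop:dictionary}
Let $K$ be larger than an absolute constant. Let $0<q\leq1/2$, $0<\lambda\leq1$ and an integer $G\leq4\log K$ satisfy $q^G\leq K^{-2}$ and $\omega:=\lambda^G\geq K^{-1/4}$. Put $\Sigma:=\sum_{a=0}^{G-1}\lambda^a$. There is a dictionary of size $4K^2G$ such that, for every finitely supported $\pi$ and every $z\in\R^K$,
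\begin{equation}\label{eq:dictionary}
\Sigma\,\big(\lambda u'(\pi)-u(\pi)\big)\geq\frac\omega4-\Big(\frac{48}\omega\Big)^3\,\frac{\E_\pi|Y-z|_1}{K^{3/2}}.
\end{equation}
\end{proposition}
\begin{proof}
For $0\leq a<G$ and $j\in[4K^2]$, draw $v_{a,j}$ independently. Its coordinates are independent, equal to a uniform sign with probability $q^a$ and to $0$ otherwise. Give the index $(a,j)$ probability $\lambda^a/(4K^2\Sigma)$. We write $\mathrm{av}_j$ for the average over $j$, and $u^0(\pi):=\mathrm{av}_j\,u_\pi(v_{0,j})$.

\emph{Step 1: telescoping over the sparsities.} For $\xi\in[0,2\pi]^K$ and $r\in[0,q]$, let
\[
F_j(\xi,r):=\cos\ip\xi{v_{0,j}}+\sum_{a=0}^{G-1}\lambda^a\Big(\lambda\,\E_{A_r}\cos\ip\xi{v_{a,j}1_{A_r}}-\cos\ip\xi{v_{a,j}}\Big).
\]
If the coordinates of $v$ are drawn as above with probability $x$ of being nonzero, then $\E\cos\ip\xi v=\psi(x):=\prod_i(1-x(1-\cos\xi_i))$. On $[0,1/2]$, the function $\psi$ is nonincreasing and at least $1-2Kx$. Therefore
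\[
\E F_j(\xi,r)\geq\psi(1)+\sum_{a=0}^{G-1}\big(\lambda^{a+1}\psi(q^{a+1})-\lambda^a\psi(q^a)\big)=\omega\,\psi(q^G)\geq\omega\,(1-2/K).
\]
The $F_j$ are independent and bounded by $2G+1$. By Hoeffding's inequality, $\mathrm{av}_jF_j(\xi,r)$ falls more than $\omega/8$ below its mean with probability at most $\exp(-cK^{3/2}/\log^2K)$. A grid of mesh $K^{-2}$ in $(\xi,r)$ has $e^{O(K\log K)}$ points, and rounding to the grid changes $F_j$ by $O(G/K)=o(\omega)$. So with probability $1-o(1)$, we have $\mathrm{av}_jF_j\geq3\omega/4$ for all $(\xi,r)$. Integrating against the measure of Lemma \ref{lem:spectral} then gives, for every $\pi$,
\begin{equation}\label{eq:telescope}
u^0(\pi)+\Sigma\,\big(\lambda u'(\pi)-u(\pi)\big)\geq\tfrac34\omega\log2\geq\omega/2.
\end{equation}

The matrix $\mathrm{av}_j\,v_{0,j}v_{0,j}^{\top}$ has expected squared Frobenius distance at most $1/4$ from the identity. So with probability at least $3/4$,
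\begin{equation}\label{eq:isotropy}
\mathrm{av}_j\ip{v_{0,j}}y^2\leq2|y|^2\quad\text{for all }y\in\R^K.
\end{equation}
Fix vectors satisfying both \eqref{eq:telescope} and \eqref{eq:isotropy}.

\emph{Step 2: a concentrated distribution cannot hide a dense step.} Let $\eta:=\omega/48$ and $\zeta:=\E_\pi|Y-z|_1/K^{3/2}$. By \eqref{eq:telescope}, it suffices to show $u^0(\pi)\leq\omega/4+\zeta/\eta^3$. Since $u^0\leq\log2$, we may assume $\zeta\leq\eta^3$.

Let $\phi$ clip each coordinate to $[-\eta\sqrt K,\eta\sqrt K]$, and note that $\eta\sqrt K\geq2$. Let $v=v_{0,j}\in\{\pm1\}^K$ for a uniform $j$. From $j$ and $Y+Bv$, one can compute
\[
\ip v{\phi(Y+Bv-z)}=V_0+BV_1,
\]
where $V_0:=\ip v{\phi(Y-z)}$ and $V_1:=\ip v{\phi(Y+v-z)-\phi(Y-z)}$. By \eqref{eq:isotropy}, $\E V_0^2\leq2\eta^2K^2$, so $\Pr(|V_0|\geq K/4)\leq32\eta^2$. Each coordinate contributes a nonnegative amount to $V_1$, and contributes $1$ if $|Y_i-z_i|\leq\eta\sqrt K/2$. Hence
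\[
\Pr(V_1<K/2)\leq\Pr\big(|Y-z|_1\geq\eta K^{3/2}/4\big)\leq4\zeta/\eta\leq4\eta^2.
\]
Comparing $V_0+BV_1$ with $K/4$ thus recovers $B$ with error probability at most $36\eta^2$. Lemma \ref{lem:info}(c) gives $u^0(\pi)\leq12\eta=\omega/4$.
\end{proof}

For a tracker, let $\pi_t$ be the conditional law of $Y_t$ given $Q_t$. Put $u_t:=\E\,u(\pi_t)$ and $u_t':=\E\,u'(\pi_t)$. Since $(J_t,B_t)$ is independent of $(Y_{t-1},Q_{t-1})$,
\begin{equation}\label{eq:ut}
u_{t-1}=H(B_t\,|\,Y_t,J_t,Q_{t-1}).
\end{equation}
Apply \eqref{eq:dictionary} with $\pi=\pi_t$ and $z=\tilde Y_t$, and average. Since $\Sigma\leq G$ and $8\cdot48^3<10^6$, we obtain the following.

\begin{corollary}\label{cor:criterion}
For the dictionary of Proposition \ref{prop:dictionary}, if
\begin{equation}\label{eq:criterion}
\frac1T\sum_{t=0}^{T-1}(\lambda u_t'-u_t)\leq\frac\omega{8G},
\end{equation}
then $\Err\geq10^{-6}\omega^4K^{3/2}$.
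\end{corollary}

\subsection{Trackers Without Working Memory}
A single bit computed from a small random subset says little that a large random subset does not already say.

\begin{lemma}[One-Bit Messages]\label{lem:bit}
Let $Y$ be a discrete random vector, $R$ an $\epsilon$-subset, and $A$ a $\frac12$-subset, all independent. If $S\in\{0,1\}$ is a function of $(R,Y_R)$, then $I(Y;S|Y_A)\leq2\epsilon$.
\end{lemma}
\begin{proof}
Let $m:=\lfloor1/(2\epsilon)\rfloor$. The union of $m$ independent $\epsilon$-subsets is an $r$-subset with $r\leq1/2$. We can therefore generate $m$ such subsets inside $A$, using extra randomness that is independent of everything else. Conditioning on this randomness does not change the mutual information.

From $Y_A$ we then obtain $m$ copies of $S$. Given $Y$, they are i.i.d.\ with law $P:=P_{S|Y}$. Let $m_x$ of them equal $x$, and let $\tilde P(x):=(m_x+1)/(m+2)$. A binomial count satisfies $\E[1/(m_x+1)\,|\,Y]\leq1/((m+1)P(x))$. By Lemma \ref{lem:info}(a,b) and Jensen's inequality,
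\[
I(Y;S|Y_A)\leq\E\,D(P\|\tilde P)\leq\log\E\sum_x\frac{P(x)^2}{\tilde P(x)}\leq\log\frac{m+2}{m+1}\leq2\epsilon.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:track0}
Let $K=\lfloor d/(200\log^2d)\rfloor$ and $\epsilon=1/(200\log d)$. Use the dictionary with $q=1/2$, $\lambda=1$ and $G=\lceil2\log_2K\rceil$. Every tracker with $s=0$ and $\mathsf h\leq d/(200\log d)$ has $\Err\geq10^{-6}K^{3/2}$.
\end{theorem}
\begin{proof}
Let $A$ be an independent $\frac12$-subset and let $\mathsf b_t:=H(Y_t|(Y_t)_A,Q_t)$. Then $\mathsf b_0=0$ and $\mathsf b_T\leq K\log(d+1)$. Write $P:=(Q_{t-1},J_t)$. The step of the walk gives
\begin{align*}
H(Y_t|(Y_t)_A,P)&=H(Y_t|(Y_t)_A,B_t,P)+I(Y_t;B_t|(Y_t)_A,P)\\
&=\mathsf b_{t-1}+H(B_t|(Y_t)_A,P)-H(B_t|Y_t,P)\\
&\geq\mathsf b_{t-1}+u_{t-1}'-u_{t-1}.
\end{align*}
The last line uses \eqref{eq:ut} and the fact that, given $A$, the vector $(Y_t)_A$ is a function of $Y_{t-1}+B_tv_{J_t}1_A$. By Lemma \ref{lem:bit}, applied conditionally on $P$, the output of the tracker gives
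\[
H(Y_t|(Y_t)_A,P)-\mathsf b_t=I(Y_t;S_t,O_t|(Y_t)_A,P)\leq2\epsilon+H(O_t|\Omega,O_1^{t-1}).
\]
Summing over $t$,
\[
\sum_{t=0}^{T-1}(u_t'-u_t)\leq K\log(d+1)+2\epsilon T+\mathsf h\leq\frac{(3+o(1))\,d}{200\log d}\leq\frac d{48\log d}\leq\frac T{8G}.
\]
Corollary \ref{cor:criterion} applies with $\omega=1$.
\end{proof}

\subsection{Trackers With Working Memory}
With a working memory, a tracker can spread one long message over many rounds, and Lemma \ref{lem:bit} no longer applies. We show that a long message must spend part of its length on sampling noise. The tracker can afford this waste only to the extent that some steps are hidden, and we make the sparse steps too rare to pay for it.

\begin{definition}[Schedule and View]
A schedule of rate $r\leq1/\ell$ is a vector $\tau\in\{0,\dots,\ell\}^K$ with independent coordinates and $\Pr(\tau_i=t)=r$ for each $t\in[\ell]$. The corresponding view of an array $\mathsf Y=(\mathsf Y_{t,i})_{t\in[\ell],i\in[K]}$ consists of $\tau$ and the entries $\mathsf Y_{\tau_i,i}$ with $\tau_i\neq0$.
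\end{definition}
A view sees each coordinate at most once. A machine with few states can hardly tell this from independent sampling.

\begin{lemma}[Switching]\label{lem:switch}
Let $\epsilon\ell\leq1/2$. A deterministic machine with at most $e^a$ states at each time reads $\ell$ subsets of $[K]$, one at a time. Compare independent $\epsilon$-subsets with the sets $\tilde R_t=\{i:\tau_i=t\}$ of a schedule of rate $\epsilon$. The two laws of the final state are within total variation distance $\sqrt{\epsilon\ell a}$.
\end{lemma}
\begin{proof}
Let $X_t$ and $\tilde X_t$ be the states after $t$ sets in the two experiments. Each $\tilde R_t$ is marginally an $\epsilon$-subset, so data processing gives
\[
D(P_{\tilde X_t}\|P_{X_t})\leq D(P_{\tilde X_{t-1}}\|P_{X_{t-1}})+I(\tilde X_{t-1};\tilde R_t).
\]
Let $U:=\tilde R_1\cup\dots\cup\tilde R_{t-1}$. We can write $\tilde R_t=E\setminus U$, where $E$ is an $r$-subset independent of the past and $r=\epsilon/(1-(t-1)\epsilon)\leq2\epsilon$. The indicators of $U$ are independent, so Lemma \ref{lem:info}(e) bounds the mutual information by $2\epsilon a$. Sum over $t$ and apply Pinsker's inequality.
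\end{proof}

\begin{lemma}[Long Messages]\label{lem:long}
Let $4\epsilon\ell\leq1$, and let $\mathsf Y$ be a random array with entries in a finite set $\mathcal A$. Let $M$ be a function of a view of rate $\epsilon$ whose schedule is independent of $\mathsf Y$. Let $\mathsf V$ be a view of rate $4\epsilon$ whose schedule is independent of $(\mathsf Y,M)$. Then
\[
H(M|\mathsf V)\leq\big(13+4\log(K\ell|\mathcal A|)\big)H(M|\mathsf Y)+\log(K+1).
\]
\end{lemma}
\begin{proof}
Let $\tau$ and $\tau'$ be the two schedules, and let $p_i$ be the conditional law of $\tau_i$ given $(\mathsf Y,M,\tau_1^{i-1})$. By the chain rule and Lemma \ref{lem:info}(b),
\begin{equation}\label{eq:hellinger}
w:=H(M|\mathsf Y)=I(\tau;\mathsf Y,M)\geq\E\sum_{i=1}^K\sum_{t=1}^\ell\big(\sqrt{p_i(t)}-\sqrt\epsilon\big)^2.
\end{equation}

The claim does not depend on how $\tau$ and $\tau'$ are coupled. Given $(\mathsf Y,M)$, we generate them one coordinate at a time. Let $\bar p_i(t):=\min\{p_i(t),4\epsilon\}$ for $t\geq1$, and let $\bar p_i(0):=0$. Draw $\tau_i'$ afresh. If $\tau_i'=t\geq1$, then with probability $\bar p_i(t)/(4\epsilon)$ set $\kappa_i=1$ and $\tau_i=t$. In all other cases, set $\kappa_i=0$ and draw $\tau_i$ from the law proportional to $p_i-\bar p_i$. Given the past, $\tau_i$ has law $p_i$. So $(\mathsf Y,M,\tau)$ has its original law, and $\tau'$ is independent of $(\mathsf Y,M)$.

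Let $\mathsf e$ be the list of triples $(i,\tau_i,\mathsf Y_{\tau_i,i})$ with $\kappa_i=0$ and $\tau_i\neq0$. Since $(x-4\epsilon)_+\leq4(\sqrt x-\sqrt\epsilon)^2$, its expected length is at most $4w$ by \eqref{eq:hellinger}. Lemma \ref{lem:info}(d) gives
\[
H(\mathsf e)\leq\log(K+1)+4w\log(K\ell|\mathcal A|).
\]

Next, compare the conditional law of $(\tau',\kappa)$ with the product law in which $\kappa_i=1$ has probability $1/4$ when $\tau_i'\neq0$, and probability $0$ otherwise. By Lemma \ref{lem:info}(a,b), the chain rule and the convexity of relative entropy,
\begin{align*}
I(\mathsf Y,M;\tau',\kappa)&\leq\E\sum_{i}\sum_{t\geq1}4\epsilon\,D\Big(\mathrm{Bern}\big(\tfrac{\bar p_i(t)}{4\epsilon}\big)\Big\|\mathrm{Bern}\big(\tfrac14\big)\Big)\\
&\leq\E\sum_{i}\sum_{t\geq1}\frac{4(\bar p_i(t)-\epsilon)^2}{3\epsilon}\leq12w.
\end{align*}
The last step uses $(\sqrt{\bar p_i(t)}+\sqrt\epsilon)^2\leq9\epsilon$ and \eqref{eq:hellinger}. As $\mathsf V$ contains $\tau'$ and is a function of $(\tau',\mathsf Y)$, we get $I(\mathsf Y;\kappa|\mathsf V)\leq I(\mathsf Y;\kappa|\tau')\leq12w$.

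Finally, $(\mathsf V,\kappa,\mathsf e)$ determines the view of $\tau$, and hence $M$. Therefore
\[
H(M|\mathsf V)=w+I(\mathsf Y;M|\mathsf V)\leq w+I(\mathsf Y;\kappa|\mathsf V)+H(\mathsf e).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:tracks}
Let $s\leq d^{1/4}$, $K=\lfloor d/\Xi^2\rfloor$, $\ell=\lceil(s+1)\Xi^2\rceil$ and $\epsilon=(\ell\,\Xi^2)^{-2}$. Put $\Gamma:=20\log d$, and use the dictionary with
\[
G=\big\lceil\sqrt{\log d/\log\log d}\,\big\rceil,\qquad q=d^{-2/G},\qquad\lambda=\frac1{1+2\Gamma}.
\]
Every tracker with $s$ bits of memory, at most $d^2/2$ possible notes per round, and $\mathsf h\leq d/\Xi^2$ has $\Err\geq d^{3/2}/\Xi^8$.
\end{theorem}
\begin{proof}
We have $\omega=\Xi^{-1-o(1)}$ and $\Xi^{-2}\leq q\leq1/2$, so Proposition \ref{prop:dictionary} applies. Also $4\epsilon\ell\leq q/2$ and $\log d=\Xi^{o(1)}$. Let $A$ be an independent $(q/2)$-subset, and define
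\[
\mathsf a_t:=H(Y_t|Q_t),\qquad\mathsf b_t:=H(Y_t|(Y_t)_A,Q_t),\qquad\Phi_t:=(1-\lambda)\mathsf a_t+\lambda\mathsf b_t.
\]
Then $0\leq\Phi_t\leq K\log(d+1)$.

Fix $0\leq t\leq T-\ell$ and consider the block of rounds $t+1,\dots,t+\ell$. Write $Y:=Y_t$, $Y':=Y_{t+\ell}$ and $Z:=Z_t$. Let $B$ be the vector of the $\ell$ bits of the walk in the block, and let $M$ consist of the tracker's bits and notes in the block. So $M$ takes at most $d^{2\ell}$ values. Let $\mathsf V$ be a view of the array $(Y_{t+1},\dots,Y_{t+\ell})$, with a schedule $\tau'$ of rate $4\epsilon$ that is independent of the walk and the tracker.

In Steps 1--3, every entropy is also conditioned on $P:=(Q_t,J_{t+1}^{t+\ell})$, except in the definition of $\mathsf h'$. Note that $Q_{t+\ell}=(P,M)$. Put
\[
w:=H(M|Y,B),\quad g:=H(M|\mathsf V),\quad U:=H(B|Y',M),\quad\mathsf h':=H(O_{t+1}^{t+\ell}|\Omega,O_1^t).
\]
The vector $Y'$ and the bits after round $t+j$ determine $Y_{t+j}$. The chain rule, applied from the last bit backwards, and \eqref{eq:ut} therefore give
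\begin{equation}\label{eq:U}
U\leq\sum_{j=0}^{\ell-1}u_{t+j}.
\end{equation}

\emph{Step 1: the change of $\mathsf a$.} We have $H(Y',B)=\mathsf a_t+\ell\log2$ and $I(Y',B;M)=H(M)-w$. Also $H(M)\leq\ell\log2+\mathsf h'$. Hence
\begin{equation}\label{eq:a}
\mathsf a_{t+\ell}=H(Y',B|M)-U\geq\mathsf a_t+w-U-\mathsf h'.
\end{equation}

\emph{Step 2: the change of $\mathsf b$.} As in the proof of Theorem \ref{thm:track0},
\[
\mathsf b_{t+\ell}=H(Y|Y_A,B,M)+H(B|Y_A',M)-U.
\]
We bound the first two terms using two different couplings of $A$ and $\tau'$. In both, the pair $(A,\tau')$ has independent coordinates and is independent of the walk and the tracker.

First, place the support of $\tau'$ inside $A$. Then $(\tau',Y_A,B)$ determines $\mathsf V$, so $H(M|Y_A,B)\leq g$. It follows that $H(Y|Y_A,B,M)\geq\mathsf b_t-g$.

Second, make the support of $\tau'$ disjoint from $A$. We have
\[
H(B|Y_A',M)\geq H(B|Y_A',\mathsf V,M)\geq H(B|Y_A',\mathsf V)-g.
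\]
For $j\in[\ell]$, the set $E_j:=A\cup\{i:\tau_i'\geq j\}$ is an $r$-subset with $r\leq q$. Given $A$, $\tau'$ and all bits of $B$ other than $B_{t+j}$, the pair $(Y_A',\mathsf V)$ is a function of
\[
Y+B_{t+j}\,v_{J_{t+j}}1_{E_j},
\]
because no coordinate is observed twice. So $B_{t+j}$ has entropy at least $u_t'$ given $(Y_A',\mathsf V)$ and the other bits. The chain rule gives $H(B|Y_A',\mathsf V)\geq\ell u_t'$. Altogether,
\begin{equation}\label{eq:b}
\mathsf b_{t+\ell}\geq\mathsf b_t+\ell u_t'-U-2g.
\end{equation}

\emph{Step 3: bounding $g$ by $w$.} Given $(P,Z,Y,B)$, the tracker is a deterministic machine reading $R_{t+1},\dots,R_{t+\ell}$. Its state consists of its memory and its outputs so far in the block, so it has at most $2^sd^{2\ell}\leq d^{3\ell}$ states. Let $\tilde M$ be its output when these sets come from a schedule of rate $\epsilon$. By Lemma \ref{lem:switch}, we can couple $M$ and $\tilde M$, given $(P,Z,Y,B)$ and independently of $\tau'$, so that they differ with probability at most $\delta:=\Xi^{-2}\sqrt{3\log d}$. By Lemma \ref{lem:info}(c), both $H(M|\tilde M)$ and $H(\tilde M|M)$ are at most
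\[
F:=\log2+2\delta\ell\log d.
\]
Given $(P,Z)$, the message $\tilde M$ is a function of a view of rate $\epsilon$. Its conditional law depends on $(Y,B)$ only through the array, whose entries take at most $d+1$ values. Lemma \ref{lem:long} thus gives
\[
H(\tilde M|\mathsf V,Z)\leq\Gamma\,H(\tilde M|Y,B,Z)+\log d\leq\Gamma(w+F)+\log d.
\]
Since $H(Z)\leq s$, we obtain
\begin{equation}\label{eq:g}
g\leq\Gamma w+(\Gamma+1)F+s+\log d.
\end{equation}

\emph{Step 4: summing over blocks.} Add $1-\lambda=2\Gamma\lambda$ times \eqref{eq:a} to $\lambda$ times \eqref{eq:b}, and use \eqref{eq:U} and \eqref{eq:g}. The terms in $w$ cancel, leaving
\[
\Phi_{t+\ell}-\Phi_t\geq\lambda\ell u_t'-\sum_{j=0}^{\ell-1}u_{t+j}-\mathsf h'-(2F+s+\log d).
\]
Sum over $t=0,\dots,T-\ell$. The left sides total at most $\ell K\log(d+1)$, and each round lies in at most $\ell$ blocks. The fewer than $\ell$ omitted terms $u_t'$ are each at most $1$. Dividing by $\ell T$,
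\[
\frac1T\sum_{t=0}^{T-1}(\lambda u_t'-u_t)\leq\frac{K\log(d+1)+\mathsf h+\ell}T+\frac{2F+s+\log d}\ell\leq\Xi^{-2+o(1)}.
\]
This implies \eqref{eq:criterion}. Hence $\Err\geq10^{-6}\omega^4K^{3/2}=d^{3/2}\,\Xi^{-7-o(1)}$.
\end{proof}

\section{The Hard Examples and Analysis of Their Risk}\label{sec:examples}
We first show that ladder problems can realize sums of arbitrary functions on a finite probability space. A $(2,1)$-diffeomorphism is a twice differentiable invertible function such that it and its inverse are $2$-Lipschitz and have $1$-Lipschitz derivatives.

\begin{lemma}[Additive Ladder Problems]\label{lem:embed}
Let $\mathcal C$ be a finite probability space with at least two points, all of positive mass. Let $g_w:\mathcal C\to[-1,1]$ be given for each $w\in\W_1\cup\dots\cup\W_d$, and let $\eta>0$. There are a ladder problem with these parameter sets, a map $\chi:\X_d\to\mathcal C$ carrying $\nu$ to the measure of $\mathcal C$, and a unit vector $\mathbf e$ such that
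\begin{equation}\label{eq:additive}
h_k(u)=u+\rho\sum_{j=1}^kg_{w_j}(\chi(u))\,\mathbf e\qquad\text{for all $k$ and $\mathsf w$}
\end{equation}
on a set of $\nu$-measure at least $1-\eta$. The problem can be taken in either of two forms:
\begin{enumerate}[(i)]
\item $p=1$, $\mu$ has density proportional to $|x|^{-\alpha}$, and every hypothesis extends to a $(2,1)$-diffeomorphism of $(-1,1)$;
\item $p=O(\log|\mathcal C|)$ and $\rho=\gamma_0\Lambda/(2d)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In both cases $h_0(u)=u$ and $\F(z,w)=\rho\sum_{a\in\mathcal C}g_w(a)\varphi_a(z)\,\mathbf e$, for functions $\varphi_a$ with values in $[0,1]$ that are nonzero on disjoint sets.

(i) Partition $[1/\beta,1)$ into intervals $I_a$ so that $\chi^{-1}(a):=I_a\cup(-I_a)$ has the required mass. Inside the interior of this set, choose a compact set carrying a fraction at least $1-\eta$ of its mass. Let $\varphi_a$ be smooth, compactly supported in the same interior, and equal to $1$ near the compact set. For small $\rho$, the levels are $(\Lambda/d)$-Lipschitz. Moreover, a point of the compact set moves by at most $d\rho$ and stays where $\varphi_a=1$, which gives \eqref{eq:additive}. Each $h_{\mathsf w}$ is the identity near the boundaries of the shells, and we extend it by the identity to $|x|<\gamma_0$. As $\rho\to0$, these finitely many smooth maps tend to the identity in $C^2$.

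(ii) In the hyperplane $\mathbf e^\perp$, choose points $z_a$ of norm $1/\beta$ at mutual distance at least $1/\beta\geq\gamma_0$. A volume argument shows that dimension $O(\log|\mathcal C|)$ suffices. Let $\nu$ give $z_a$ the mass of $a$. Put $\varphi_a(z):=(1-2|\Pi z-z_a|/\gamma_0)_+$, where $\Pi$ is the projection onto $\mathbf e^\perp$. The levels are $(2\rho/\gamma_0)$-Lipschitz and do not change $\Pi z$. So \eqref{eq:additive} holds $\nu$-almost everywhere.
\end{proof}

Suppose that \eqref{eq:additive} is used for all $u$, both in the labels and in the risk, with the mechanism extended arbitrarily to all inputs within its storage limit. The expected risk then changes by at most $2d\rho(n+1)\eta$. We take $\eta$ so small that this is negligible compared with the bounds to be proved, and we treat \eqref{eq:additive} as exact. By \eqref{eq:risk}, $L_\mu\geq\frac cd\sum_ke_k$.

\begin{proof}[Proof of Theorem \ref{thm:lower}(c)]
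Let $\mathcal C$ have $d$ cells of mass $\theta:=1/(2n\max_k\mu_k)$ and one cell carrying the rest. This is possible because $d\theta\leq d^2/(2n)\leq1/2$. At level $k$, the two available functions are $0$ and the indicator of cell $k$. Draw the target uniformly.

With probability at least $1/2$, no example of scale $k$ lies in cell $k$. In that event, the examples of scales at most $k$ carry no information about $\hat w_k$. Hence $\Pr(W_k\neq\hat w_k)\geq1/4$ and $\E e_k\geq\rho\theta k/4$. This gives $\E L_\mu/(d\rho)\geq c\theta\geq cd/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a) and (b)]
In (b) we may assume $s\leq d^{1/4}$, since otherwise (c) implies the claim. Take $K$, $\epsilon$ and the dictionary from Theorem \ref{thm:track0} for (a), and from Theorem \ref{thm:tracks} for (b). In both cases $2(|\mathcal J|+1)\leq d^2$ and $\epsilon K\geq d^{1/3}$.

\emph{The problem.} The space $\mathcal C$ has $K$ \emph{light} cells, each of mass
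\[
\theta:=\frac\epsilon{4n\max_k\mu_k}\geq\frac{c\,\epsilon d}n.
\]
Their total mass is at most $1/4$, since $n\geq d^2$. The rest of $\mathcal C$ is the \emph{heavy} part. Under its normalized measure, it carries four-wise independent uniform signs $r_{k,j}$ for $k\in[d]$ and $j\in\mathcal J$. Polynomially many points in $d$ suffice for this \cite{abi}.

Let $\W_k$ be a copy of $\mathcal J\times\{0,1\}$. The function attached to $(j,x)\in\W_k$ equals $x\,v_j(i)$ on the light cell $i$, and equals $r_{k,j}$ on the heavy part. Draw $\hat w_k=(J_k,B_k)$ as in the tracking problem, for all $k\in[d]$. At scale $k$, a label in the light cell $i$ reveals exactly the $i$th coordinate of $Y_k$. A label in the heavy part is determined by the instance and $J_1^k$.

Fix a mechanism, write $W_k=(J_k',S_k)$, and let
\[
\tilde Y_k:=\sum_{t=1}^kS_tv_{J_t'},\qquad\mathsf m:=\#\{t\leq T:J_t'\neq J_t\}.
\]

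\emph{Wrong indices are costly.} For $k\geq T$, the function $\sum_{t\leq k}(r_{t,J_t'}-r_{t,J_t})$ is a signed sum of at least $2\mathsf m$ distinct four-wise independent signs. Such a sum $V$ satisfies $\E V^4\leq3(\E V^2)^2$. By H\"older's inequality, $\E|V|\geq\sqrt{2\mathsf m/3}\geq\mathsf m/\sqrt d$. Therefore
\begin{equation}\label{eq:heavy}
\frac{\E L_\mu}{d\rho}\geq\frac{c\,\E\mathsf m}{d^{3/2}}\geq c\cdot\frac{\E\mathsf m}d\cdot\frac{d^{3/2}}n.
\end{equation}
The claim follows from \eqref{eq:heavy} unless
\begin{equation}\label{eq:few}
\E\mathsf m\leq10^{-3}d/\log^2d\ \text{ in case (a)},\qquad\E\mathsf m\leq d/\Xi^3\ \text{ in case (b)}.
\end{equation}
We assume \eqref{eq:few} from now on.

\emph{Simulation by a tracker.} The seed $\Omega$ contains the following, all independent of the target:
\begin{itemize}
\item the seed of the mechanism;
\item the scale of each of the $n$ examples, and whether it is heavy;
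\item for each scale, the partition of its light examples into groups that share a cell;
\item for each example, an independent point from $\nu$ conditioned on each light cell, and one from $\nu$ conditioned on the heavy part;
\item a uniformly random ordering of $[K]$ for each round.
\end{itemize}
Given the partitions, the cells occupied by the groups at scale $t$ form a uniformly random sequence of distinct elements of $[K]$, independently over $t$. The tracker takes these cells to be the first elements of $R_t$ in the random ordering. It can then construct all examples of scale $t$, with their labels, and run stage $t$ of the mechanism. It outputs the bit $S_t$. Its note is blank if $J_t'=J_t$, and is $J_t'$ otherwise. Thus the record $Q_t$ determines $W_1^t$ and $\tilde Y_t$.

A round fails if $R_t$ has fewer elements than there are groups. The tracker then outputs $0$ and a blank note, and leaves its memory unchanged. The size of $R_t$ and the number of light examples at scale $t$ are binomial, with means $\epsilon K$ and at most $\epsilon K/4$. By Chernoff's bound, some round fails with probability at most $d^{-3}$. Continuing the list of $R_t$ by its complement, also in the random ordering, would give exactly the true experiment. Hence $\E\mathsf m$ and $\Err$ each differ by at most $1$ between the true experiment and the simulation.

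\emph{Storage.} Given $\Omega$ and $J_1^t$, a stored example is specified by its position in the training sequence and, if it is light, by its cell and the observed value of the walk. There are at most $n^2$ such descriptions. So there are at most $n^{3b}$ lists of at most $b$ examples.

In case (b), the tracker keeps the working memory, or the description of the buffer, in its $s$ bits. In case (a), it has no memory and adds the descriptions of newly archived examples to its note. Given $\Omega$, the final archive determines when each example was added. By Lemma \ref{lem:info}(d),
\[
\mathsf h\leq\log d+3(\E\mathsf m+1)\log d+3b\log n,
\]
where the last term is present only in case (a). By \eqref{eq:few}, the hypotheses of Theorem \ref{thm:track0} or Theorem \ref{thm:tracks} hold.

\emph{Conclusion.} The light cells give $e_k\geq\rho\theta|Y_k-\tilde Y_k|_1$, so
\[
\frac{\E L_\mu}{d\rho}\geq\frac{c\,\theta\,(\Err-1)}d\geq\frac{c\,\epsilon\,(\Err-1)}n.
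\]
In case (a), $\epsilon\geq c/\log d$ and $\Err\geq c\,d^{3/2}/\log^3d$. In case (b), $\epsilon\geq c\,(s+1)^{-2}\,\Xi^{-8}$ and $\Err\geq d^{3/2}\,\Xi^{-8}$. The problem does not depend on the mechanism, and the maximum over targets is at least the average. This proves both claims.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
We determined, up to logarithmic factors, the best worst-case risk available to a hierarchical mechanism that forgets each scale after using it. For $N=d^2$ and $n\geq d^2$, it is $d^{3/2}/n$, compared with $d/n$ when examples can be replayed. The rate of \cite{asadi} meets this limit at $n=d^2$. The obstruction is that the frozen parameters, although large enough to describe the target, cannot be written efficiently from small random samples.

Three cases are not settled by our proofs. For rewritable storage, the exponent is $3/2$ with $d^{o(1)}$ bits and is $1$ with $O(d\log d)$ examples, and the exact trade-off in between is open. Our examples use polynomially many parameter values per level, and we do not know whether a constant number suffices. Finally, we have not determined the optimal scale-local risk when $n$ is much smaller than $d^2$.

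\end{document}
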